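\documentclass[technote]{IEEEtran}

\usepackage{amsmath}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]

\begin{document}
\title{Convergence of Data Augmentation by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (2008) showed that the data augmentation algorithm converges in relative entropy
when the target density is positive and the initial relative entropy is finite.
This note derives the theorem from a single quadratic identity, using only Jensen's
inequality, Fubini's theorem and dominated convergence.
\end{abstract}

\section{Background}
A density $\pi(x,y)$, such as a Bayesian posterior, can be hard to simulate even when
its conditionals $\pi_{X|Y}$ and $\pi_{Y|X}$ are easy. The {\it data augmentation}
(DA) algorithm of Tanner and Wong \cite{TW} takes advantage of this by redrawing the
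two coordinates in turn, each from its conditional given the other. Its progress
toward $\pi$ can be measured by {\it total variation} or by {\it relative entropy},
$$V(p,q)=\int|p-q|,\qquad D(p|q)=\int p\log(p/q).$$
Convergence in $V$ is a standard consequence of Markov chain theory (Tierney
\cite{Tier}). Convergence in $D$ is a stronger property, and Yu \cite{Yu} established
it through the information geometry of the algorithm.

Our aim is a simpler proof of Yu's theorem. The idea is to bound the ratio of the
current density to $\pi$ from above. Consecutive ratios draw together, yet one is a
function of $x$ and the next is a function of $y$ with mean one. This keeps them from
exceeding one in the limit, and such a one-sided bound turns out to be enough.

\section{Main Result}
Densities are taken with respect to a product $\mu\times\nu$ of $\sigma$-finite
measures on $\mathcal{X}\times\mathcal{Y}$, and the subscripts $X$ and $Y$ denote
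marginals. Started from a density $p^{(0)}$, the DA algorithm produces
\begin{equation}
\label{da}
p^{(t+1)}(x,y)=\begin{cases}
p^{(t)}_Y(y)\,\pi_{X|Y}(x|y), & t\ \text{even},\\
p^{(t)}_X(x)\,\pi_{Y|X}(y|x), & t\ \text{odd}.
\end{cases}
\end{equation}

\begin{theorem}[Yu \cite{Yu}]
\label{main}
Let $\pi$ be positive everywhere on $\mathcal{X}\times\mathcal{Y}$, and let
$D(p^{(0)}|\pi)<\infty$. Then
$$\lim_{t\to\infty}D(p^{(t)}|\pi)=0\quad\text{and}\quad
\lim_{t\to\infty}V(p^{(t)},\pi)=0.$$
\end{theorem}

The proof in \cite{Yu} bounds $D(p^{(t)}|p^{(t+n)})$ by induction on $n$, obtains a
limit from Pinsker's inequality and the completeness of $L_1$, identifies that limit,
and returns to $D$ by lower semicontinuity. As noted there, the theorems of Fritz
\cite{F}, Barron \cite{B}, and Harremo\"{e}s and Holst \cite{HH} on reversible chains
offer a less elementary route. A third route applies a convergence theorem for
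alternating conditional expectations (Burkholder and Chow \cite{BC}; see Diaconis et
al.\ \cite{DKS}) and then checks that the limiting $\sigma$-field is trivial (Berti et
al.\ \cite{BPR}). Recently Forr\'{e} \cite{Fo} gave a self-contained proof of
convergence in $V$ for a much wider class of chains, by minorization and
renormalization for initial laws dominated by a multiple of $\pi$. The last two routes
need a further step to reach $D$.

The proof in Section III uses none of these results. It compares only consecutive
iterates, and it has no limit to construct or identify. Completeness, compactness,
minorization and Pinsker's inequality are all absent.

\section{Proof of Theorem \ref{main}}
Write $E$ for expectation when $(X,Y)$ has density $\pi$, and put
$$f_t=\frac{p^{(t)}}{\pi},\qquad g_t=\frac{1}{1+f_t}.$$
Thus $Ef_t=1$ and $0\le g_t\le 1$. For even $t$, dividing (\ref{da}) by $\pi$ gives
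$$f_{t+1}=\frac{p^{(t)}_Y(y)}{\pi_Y(y)}
=\int f_t(x,y)\,\pi_{X|Y}(x|y)\,{\rm d}\mu(x),$$
and odd $t$ is symmetric. In other words,
\begin{equation}
\label{ce}
f_{t+1}=\begin{cases}
E(f_t\mid Y), & t\ \text{even},\\
E(f_t\mid X), & t\ \text{odd}.
\end{cases}
\end{equation}
Because $\pi>0$, the law of $(X,Y)$ has the same null sets as $\mu\times\nu$, so
``almost everywhere'' (a.e.) may refer to either.

\begin{lemma}
\label{step}
$g_t-g_{t+1}\to 0$ a.e.
\end{lemma}

\begin{IEEEproof}
Since $(1+f_t)g_t=1$, expanding the square gives
$$(1+f_t)(g_t-g_{t+1})^2=g_t-2g_{t+1}+(1+f_t)g_{t+1}^2.$$
Now $g_{t+1}$ is a bounded function of the conditioning variable in (\ref{ce}), so the
last term has expectation $E[(1+f_{t+1})g_{t+1}^2]=Eg_{t+1}$. Therefore
\begin{equation}
\label{sq}
E\left[(1+f_t)(g_t-g_{t+1})^2\right]=Eg_t-Eg_{t+1}.
\end{equation}
Dropping the factor $1+f_t\ge1$ and summing over $t$, we get
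$E\sum_t(g_t-g_{t+1})^2\le 1$. Hence the series converges a.e., and its terms tend to
zero.
\end{IEEEproof}

Next we use the fact that consecutive terms depend on different variables.

\begin{lemma}
\label{upper}
$\limsup_{k\to\infty}f_{2k}\le 1$ a.e.
\end{lemma}

\begin{IEEEproof}
For $k\ge1$, (\ref{ce}) shows that $g_{2k}$ depends only on $x$, and $g_{2k+1}$ only
on $y$. By Lemma \ref{step} and Fubini's theorem, almost every $x$ has the property
that $g_{2k}(x)-g_{2k+1}(y)\to0$ for almost every $y$. Fix such an $x$ and integrate
against $\pi_Y(y)\,{\rm d}\nu(y)$. Dominated convergence gives
\begin{equation}
\label{flat}
g_{2k}(x)-Eg_{2k+1}\to 0.
\end{equation}
By Jensen's inequality, $Eg_{2k+1}\ge 1/(1+Ef_{2k+1})=1/2$. Thus
$\liminf_k g_{2k}(x)\ge 1/2$, which is the claim.
\end{IEEEproof}

It remains to integrate this bound. We write $a^+=\max(a,0)$.

\begin{lemma}
\label{finish}
Let $\phi$ be continuous and convex on $[0,\infty)$, with $\phi(0)\le\phi(1)=0$. If
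$E\phi(f_0)<\infty$, then $E\phi(f_t)\downarrow 0$.
\end{lemma}

\begin{IEEEproof}
Fix $M>0$. Both $\phi$ and $(\phi-M)^+$ are convex, so by (\ref{ce}) and Jensen's
inequality, neither $E\phi(f_t)$ nor $E(\phi(f_t)-M)^+$ increases with $t$. Also
$E\phi(f_t)\ge\phi(1)=0$. Splitting $\phi$ at height $M$, we obtain
$$0\le E\phi(f_t)\le E\min\{\phi(f_t)^+,M\}+E(\phi(f_0)-M)^+.$$
The continuous function $\phi^+$ vanishes on $[0,1]$. By Lemma \ref{upper} and
dominated convergence, the first term on the right tends to zero along even $t$. Hence
$$0\le\lim_{t\to\infty}E\phi(f_t)\le E(\phi(f_0)-M)^+.$$
Since $\phi(f_0)^+$ is integrable, the right side tends to zero as $M\to\infty$.
\end{IEEEproof}

For $\phi(u)=u\log u$, with $0\log0=0$, we have $E\phi(f_t)=D(p^{(t)}|\pi)$. For
$\phi(u)=2(u-1)^+$ we have $E\phi(f_t)=E|f_t-1|=V(p^{(t)},\pi)\le2$. Lemma
\ref{finish} applies in both cases, and Theorem \ref{main} is proved.

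\section{Remarks}
The hypothesis $D(p^{(0)}|\pi)<\infty$ enters only when Lemma \ref{finish} is applied
to $u\log u$. Convergence in total variation has therefore been proved for every
initial density. So has pointwise convergence: $E|f_t-1|\to0$ implies $Eg_t\to1/2$, and
then (\ref{flat}) and Lemma \ref{step} give $p^{(t)}\to\pi$ a.e.

The ingredients have classical sources. Using a monotone divergence to prove
ergodicity goes back to R\'{e}nyi \cite{Re} and Csisz\'{a}r \cite{C63}. The divergence
in (\ref{sq}) is Le Cam's \cite{LC}, since
$$4Eg_t-2=\int\frac{(p^{(t)}-\pi)^2}{p^{(t)}+\pi}.$$
Identity (\ref{sq}) is the usual Pythagorean identity for a conditional expectation,
taken under the mixture $(\pi+p^{(t)})/2$. It plays the part of Lemma 3.1 of
\cite{Yu}. The view of DA as alternating conditional expectation is that of
\cite{BPR} and \cite{DKS}. Integrating out $y$ is how Yu identifies his limit, and
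freezing one variable is a familiar device for sequences of the form $a_n(x)+b_n(y)$
(compare R\"{u}schendorf and Thomsen \cite{RT}). Lemma \ref{finish} is a standard
uniform integrability argument, written out in full. What appears to be new is the way
these are combined: $y$ is integrated out of the bounded quantities
$g_{2k}-g_{2k+1}$ before any limit is known to exist. The longer argument of \cite{Yu}
does give more in one respect, namely a bound on $D(p^{(t)}|p^{(t+n)})$ and with it
the existence of a limit when $\pi$ has zeros. Neither proof is concerned with rates.

Yu \cite{Yu} reports that the theorem extends to the Gibbs sampler with $d>2$
components, at the cost of a more technical proof. Here the extension needs one more
telescoping sum. Let $\pi>0$ be a density on a product of $d$ $\sigma$-finite spaces,
and update the coordinates $1,\ldots,d$ cyclically. Each $f_{t+1}$ is still a
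conditional expectation of $f_t$, so Lemma \ref{step} is unchanged. Given points $z$
and $w$, let $z^i$ be $z$ with its first $i$ coordinates replaced by those of $w$. When
$d$ divides $t$, the function $g_{t+i}$ does not depend on coordinate $i$ for
$1\le i\le d$, and so
$$g_t(z)-g_{t+d}(w)=\sum_{i=1}^{d}(g_{t+i-1}-g_{t+i})(z^{i-1}).$$
By Lemma \ref{step} and Fubini's theorem, every summand tends to zero for almost every
$(z,w)$. Integrating against $\pi(w)$ yields $g_{dk}(z)-Eg_{dk+d}\to0$ a.e. This
replaces (\ref{flat}), and the rest of the proof goes through with $dk$ in place of
$2k$.

\begin{thebibliography}{99}

\bibitem{B}
A. R. Barron, ``Limits of information, Markov chains, and projection,'' in
{\it Proc. IEEE Int. Symp. Information Theory}, Sorrento, Italy, 2000.

\bibitem{BPR}
P. Berti, L. Pratelli and P. Rigo, ``Trivial intersection of $\sigma$-fields and Gibbs
sampling,'' {\it Ann. Probab.}, vol. 36, pp. 2215--2234, 2008.

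\bibitem{BC}
D. L. Burkholder and Y. S. Chow, ``Iterates of conditional expectation operators,''
{\it Proc. Amer. Math. Soc.}, vol. 12, pp. 490--495, 1961.

\bibitem{C63}
I. Csisz\'{a}r, ``Eine informationstheoretische Ungleichung und ihre Anwendung auf den
Beweis der Ergodizit\"{a}t von Markoffschen Ketten,'' {\it Publ. Math. Inst. Hungar.
Acad. Sci.}, vol. 8, pp. 85--108, 1963.

\bibitem{DKS}
P. Diaconis, K. Khare and L. Saloff-Coste, ``Stochastic alternating projections,''
{\it Illinois J. Math.}, vol. 54, pp. 963--979, 2010.

\bibitem{Fo}
P. Forr\'{e}, ``A direct route to Markov chain convergence via asymptotic equivalence
with the target,'' arXiv:2608.03353, 2026.

\bibitem{F}
J. Fritz, ``An information-theoretical proof of limit theorems for reversible Markov
processes,'' in {\it Trans. Sixth Prague Conf. on Inform. Theory, Statist. Decision
Functions, Random Processes}, Prague, 1973.

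\bibitem{HH}
P. Harremo\"{e}s and K. K. Holst, ``Convergence of Markov chains in information
divergence,'' {\it J. Theoret. Probab.}, vol. 22, pp. 186--202, 2009.

\bibitem{LC}
L. Le Cam, {\it Asymptotic Methods in Statistical Decision Theory}. New York:
Springer, 1986.

\bibitem{Re}
A. R\'{e}nyi, ``On measures of entropy and information,'' in {\it Proc. Fourth Berkeley
Symp. Math. Statist. Probab.}, vol. 1, pp. 547--561, 1961.

\bibitem{RT}
L. R\"{u}schendorf and W. Thomsen, ``Note on the Schr\"{o}dinger equation and
I-projections,'' {\it Statist. Probab. Lett.}, vol. 17, pp. 369--375, 1993.

\bibitem{TW}
M. A. Tanner and W. H. Wong, ``The calculation of posterior distributions by data
augmentation,'' {\it J. Amer. Statist. Assoc.}, vol. 82, pp. 528--540, 1987.

\bibitem{Tier}
L. Tierney, ``Markov chains for exploring posterior distributions,''
{\it Ann. Statist.}, vol. 22, no. 4, 1994.

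\bibitem{Yu}
Y. Yu, ``A bit of information theory, and the data augmentation algorithm converges,''
{\it IEEE Trans. Inf. Theory}, vol. 54, pp. 5186--5188, 2008; arXiv:0811.0174.

\end{thebibliography}
\end{document}
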